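# Invariant and equivariant representations of exchangeable sequences by sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem-Reddy and Teh characterized the stochastic network layers that respect permutations of an exchangeable input. An invariant output is a function of independent noise and the empirical measure of the input. Conditionally independent equivariant outputs are produced by one shared function, which also sees the corresponding input element. We give a short proof of both theorems by writing these functions down: sort the input, evaluate the conditional distribution of the output at the sorted sequence, and take a quantile. In the equivariant case, the rank of an element selects the marginal to be used. The proof gives almost sure equality on arbitrary standard Borel spaces and allows ties. Beyond elementary measure theory, it uses only regular conditional distributions.

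---

Let $\mathbf X_n=(X_1,\dots,X_n)$ be the exchangeable input of a stochastic network layer, and let $\mathbb M_{\mathbf X_n}$ be its empirical measure. Bloem-Reddy and Teh [2] showed that an invariant output can be written as $Y=f(\eta,\mathbb M_{\mathbf X_n})$. They also showed that an equivariant output with conditionally independent elements can be written as $Y_i=g(\eta_i,X_i,\mathbb M_{\mathbf X_n})$. Their argument obtains $f$ and $g$ from general existence theorems, which leads us to ask,

*Can the representing functions be read directly from the conditional distribution?*

The proof in [2] first identifies the law of the input given its empirical measure as an urn law, and deduces that the empirical measure d-separates the input from an invariant output. For an equivariant output, it applies this fact to the permutations fixing an index $i$ and derives a further conditional independence. Noise outsourcing then supplies a function $f_i$ for each $i$, and these functions must finally be made to agree. The proof also invokes a representation theorem of Kallenberg for finite groups, but that step can be omitted, and what remains is the simplest earlier proof known to us. The later paper [3] develops the approach for compact groups, by way of sufficiency and maximal invariants.

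The proof below needs no urn law, stabilizer subgroup or d-separation, and it produces a single function from the start. Symmetry is used in one line, equation (11). The noise comes from a one-dimensional calculation, which we prove in full.

The ingredients are familiar. Sorting is a standard way to represent deterministic invariant functions [12, Sec. 6.2]. It is an instance of canonicalization [8], and passing to an orbit representative has stochastic counterparts in [3, 5, 6]. Deterministic equivariant functions are represented through stabilizers in [11]. Our noise variables are given by the distributional transform [7, 10], whose use with conditional distributions is also known [4, 10]. What we contribute is the proof obtained by combining that transform with sorting and ranks.

Section 1 fixes definitions. Section 2 states the two theorems, numbered as in [2], together with formulas for $f$ and $g$. Appendix A contains the proofs.

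## 1 Preliminaries

The spaces $\mathcal X$ and $\mathcal Y$ are standard Borel. We identify each with a Borel subset of $[0,1]$, and regard measures on them as measures on $[0,1]$. Spaces of measures, such as the space $\mathcal M(\mathcal X)$ of measures on $\mathcal X$, carry the $\sigma$-algebra generated by the maps $m\mapsto m(B)$.

For a permutation $\pi\in\mathbb S_n$ of $[n]=\{1,\dots,n\}$, write $\pi\cdot x=(x_{\pi(1)},\dots,x_{\pi(n)})$. The sequence $\mathbf X_n\in\mathcal X^n$ is *exchangeable* if $\pi\cdot\mathbf X_n\overset{d}{=}\mathbf X_n$ for every $\pi$. "Almost every $x$" always refers to the law $P_{\mathbf X_n}$.

We use one textbook result [9, Thms. 6.3 and 6.4]. For a random element $Y$ of a standard Borel space, there is a measurable family of probability measures $\kappa(x)$, unique for almost every $x$, such that
$$
E\,h(\mathbf X_n,Y)=\int P_{\mathbf X_n}(dx)\int\kappa(x)(dy)\,h(x,y)\qquad\text{for all measurable }h\ge0 .
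$$
Any such $\kappa$ is a *version* of $P_{Y|\mathbf X_n}$. When the output is a sequence $\mathbf Y_n\in\mathcal Y^n$, we write $\kappa_i(x)$ for the $i$th marginal of $\kappa(x)$.

**Definition 1.** $P_{Y|\mathbf X_n}$ is **$\mathbb S_n$-invariant** if, for almost every $x$,
$$
\kappa(\pi\cdot x)=\kappa(x)\qquad\text{for all }\pi\in\mathbb S_n. \tag{1}
$$

**Definition 2.** $P_{\mathbf Y_n|\mathbf X_n}$ is **$\mathbb S_n$-equivariant** if, for almost every $x$,
$$
\kappa(\pi\cdot x)(\pi\cdot B)=\kappa(x)(B)\qquad\text{for all }\pi\in\mathbb S_n\text{ and Borel }B\subseteq\mathcal Y^n. \tag{2}
$$

Letting the exceptional null set depend on $\pi$ and $B$ gives the same definitions, because $\mathbb S_n$ is finite and countably many sets $B$ determine a probability measure. For exchangeable input, permutations preserve null sets, so neither definition depends on the version. By uniqueness of $\kappa$, the definitions are then equivalent to $(\pi\cdot\mathbf X_n,Y)\overset d=(\mathbf X_n,Y)$ and $(\pi\cdot\mathbf X_n,\pi\cdot\mathbf Y_n)\overset d=(\mathbf X_n,\mathbf Y_n)$ for all $\pi$, respectively.

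An almost sure representation requires a probability space large enough to hold the noise. Following the usual convention ([1, Lemma 3.1], [3, Sec. 1.4]), we enlarge the space if necessary so that it carries i.i.d. $\mathrm{Unif}[0,1]$ variables $V_1,\dots,V_n$, jointly independent of the input and output.

## 2 Main results

The empirical measure of $x\in\mathcal X^n$ is $\mathbb M_x=\sum_{i=1}^n\delta_{x_i}$. For a finite measure $\mu$ on $[0,1]$ and $0\le u\le\mu[0,1]$, define the quantile
$$
q(u,\mu)=\min\{t\in[0,1]:\mu[0,t]\ge u\}.
$$
For a measure $m$ of total mass $n$, put
$$
s(m)=\big(q(1,m),\dots,q(n,m)\big).
$$
As we check in Appendix A.2, $s(\mathbb M_x)$ is $x$ in nondecreasing order, and $\mathbb M_x[0,x_i]$ is the rank of $x_i$.

**Theorem 3** (Invariant representation). *Let $\mathbf X_n\in\mathcal X^n$ be exchangeable, and let $Y$ be a random element of $\mathcal Y$. The following are equivalent.*

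*(a) $P_{Y|\mathbf X_n}$ is $\mathbb S_n$-invariant.*

*(b) For some measurable $f:[0,1]\times\mathcal M(\mathcal X)\to\mathcal Y$ and some $\eta\sim\mathrm{Unif}[0,1]$ independent of $\mathbf X_n$,*
$$
(\mathbf X_n,Y)\overset{\text{a.s.}}{=}\big(\mathbf X_n,f(\eta,\mathbb M_{\mathbf X_n})\big). \tag{3}
$$

*When they hold, one may take*
$$
f(u,m)=q\big(u,\ \kappa(s(m))\big). \tag{4}
$$

The second theorem assumes that each $Y_i$ is conditionally independent of the other outputs given $\mathbf X_n$. Splitting off one coordinate at a time shows that this is the same as
$$
\kappa(x)=\kappa_1(x)\otimes\dots\otimes\kappa_n(x)\qquad\text{for almost every }x. \tag{5}
$$

**Theorem 4** (Equivariant representation). *Let $\mathbf X_n\in\mathcal X^n$ be exchangeable, and let $\mathbf Y_n\in\mathcal Y^n$ satisfy (5). The following are equivalent.*

*(a) $P_{\mathbf Y_n|\mathbf X_n}$ is $\mathbb S_n$-equivariant.*

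*(b) For some measurable $g:[0,1]\times\mathcal X\times\mathcal M(\mathcal X)\to\mathcal Y$ and some i.i.d. $\mathrm{Unif}[0,1]$ variables $\eta_1,\dots,\eta_n$, jointly independent of $\mathbf X_n$,*
$$
(\mathbf X_n,\mathbf Y_n)\overset{\text{a.s.}}{=}\Big(\mathbf X_n,\big(g(\eta_i,X_i,\mathbb M_{\mathbf X_n})\big)_{i\in[n]}\Big). \tag{6}
$$

*When they hold, one may take*
$$
g(u,a,m)=q\big(u,\ \kappa_{m[0,a]}(s(m))\big). \tag{7}
$$

Formulas (4) and (7) apply when $m(\mathcal X)=n$, $s(m)\in\mathcal X^n$ and, for (7), $m[0,a]\in[n]$. At all other arguments, and wherever the quantile falls outside $\mathcal Y$, we assign a fixed value $y_0\in\mathcal Y$.

### 2.1 How to read the formulas as a network

The invariant module (4) sorts its input, computes a distribution, and samples from it. The equivariant module (7) sorts its input and computes a list of $n$ distributions. Each element then looks up the entry at its own rank and samples from it with its own noise.

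For example, the input $(0.7,0.2,0.7)$ is sorted to $(0.2,0.7,0.7)$ and has ranks $(3,1,3)$. The first and third outputs are drawn independently from the same distribution, so the module never has to break the tie. As in [2], the representing functions are asserted to be measurable, and they need not be continuous.

Exchangeability serves only to make Definitions 1 and 2 independent of the version. Both theorems therefore hold for an arbitrary input law, with the same proofs, if (a) is read as saying that some version satisfies (1) or (2).

## A Proofs of the main results

### A.1 Recovering the noise

The function $t\mapsto\mu[0,t]$ is nondecreasing and right-continuous. Hence the minimum defining $q$ exists, and
$$
q(u,\mu)\le t\iff u\le\mu[0,t]. \tag{8}
$$
Fixing $t$ in (8) shows that $q$ is jointly measurable. Fixing $u$ then shows the same for $(t,\mu)\mapsto\mu[0,t]$, and taking left limits gives it for $\mu[0,t)$ and $\mu\{t\}$. Thus $f$, $g$ and the variables $\eta_i$ below are measurable.

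The next statement is the distributional transform [4, 7, 10]. It involves no symmetry.

**Proposition 5** (Explicit noise). *Let $d\le n$, and suppose $(Y_1,\dots,Y_d)$ has conditional law $\kappa_1(x)\otimes\dots\otimes\kappa_d(x)$ given $\mathbf X_n=x$. Put*
$$
\eta_i=\kappa_i(\mathbf X_n)[0,Y_i)+V_i\,\kappa_i(\mathbf X_n)\{Y_i\}.
$$
*Then $\eta_1,\dots,\eta_d$ are i.i.d. $\mathrm{Unif}[0,1]$, jointly independent of $\mathbf X_n$, and*
$$
Y_i=q\big(\eta_i,\kappa_i(\mathbf X_n)\big)\quad\text{a.s.} \tag{9}
$$

*Proof.* First let $\mu$ be a fixed law on $[0,1]$, let $Z\sim\mu$ and $V\sim\mathrm{Unif}[0,1]$ be independent, and put $W=\mu[0,Z)+V\mu\{Z\}$. We claim that $W$ is uniform and $Z=q(W,\mu)$ a.s.

The claim depends only on the law of $(Z,V)$. By (8), we may therefore take $Z=q(U,\mu)$, with $U$ uniform and independent of $V$. Again by (8), $\mu[0,Z)\le U\le\mu[0,Z]$, so $W=U$ whenever $Z$ is not an atom of $\mu$. For each of the countably many atoms $z$, the event $\{Z=z\}$ agrees up to a null set with $\{\mu[0,z)<U\le\mu[0,z]\}$. Given this event, both $U$ and $W$ are uniform on that interval. Hence $(W,Z)\overset d=(U,Z)=(U,q(U,\mu))$, which proves the claim.

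Now condition on $\mathbf X_n=x$. The pairs $(Y_i,V_i)$ are then independent, and the claim applies to the $i$th pair with $\mu=\kappa_i(x)$. So (9) holds with conditional probability one, and $(\eta_1,\dots,\eta_d)$ is conditionally uniform on $[0,1]^d$. This law does not depend on $x$, so the vector is independent of $\mathbf X_n$. $\square$

### A.2 Sorting with the empirical measure

The number $\mathbb M_x[0,t]$ counts the entries of $x$ that are at most $t$. Therefore $q(k,\mathbb M_x)$ is the $k$th smallest entry, and $s(\mathbb M_x)$ is $x$ sorted.

Given $i\in[n]$, sort $x$ so that entry $i$ comes last among those equal to $x_i$. Its position is then the number of entries that are at most $x_i$. This gives a permutation $\pi$ with
$$
\pi\cdot x=s(\mathbb M_x)\qquad\text{and}\qquad\pi(r)=i,\quad\text{where } r=\mathbb M_x[0,x_i]. \tag{10}
$$
The permutation depends on $x$ and $i$. It is used only to check pointwise identities, so it need not be chosen measurably.

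### A.3 Proof of Theorem 3

Assume (a). At every $x$ satisfying (1), a permutation from (10) gives $\kappa(s(\mathbb M_x))=\kappa(\pi\cdot x)=\kappa(x)$. By Proposition 5 with $d=1$, there is a uniform $\eta$, independent of $\mathbf X_n$, such that almost surely
$$
Y=q\big(\eta,\kappa(\mathbf X_n)\big)=q\big(\eta,\kappa(s(\mathbb M_{\mathbf X_n}))\big)=f(\eta,\mathbb M_{\mathbf X_n}).
$$
The default value $y_0$ does not intervene in the last step, since the quantile equals $Y\in\mathcal Y$.

Assume (b). Since $\eta$ is independent of $\mathbf X_n$, the map sending $x$ to the law of $f(\eta,\mathbb M_x)$ is a version of $P_{Y|\mathbf X_n}$. It satisfies (1) because $\mathbb M_{\pi\cdot x}=\mathbb M_x$. $\square$

### A.4 Proof of Theorem 4

Assume (a), and fix any $x$ satisfying (2). For every $\pi$, the measure $\kappa(\pi\cdot x)$ is the image of $\kappa(x)$ under $y\mapsto\pi\cdot y$, so its $j$th marginal is $\kappa_{\pi(j)}(x)$. Given $i\in[n]$, take $\pi$ and $r=\mathbb M_x[0,x_i]$ from (10). Then
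$$
\kappa_r\big(s(\mathbb M_x)\big)=\kappa_r(\pi\cdot x)=\kappa_{\pi(r)}(x)=\kappa_i(x). \tag{11}
$$
By (5), Proposition 5 applies with $d=n$ and supplies i.i.d. uniform variables $\eta_1,\dots,\eta_n$, jointly independent of $\mathbf X_n$. Substituting (11) into (9) gives, almost surely and for all $i$,
$$
Y_i=q\Big(\eta_i,\ \kappa_{\mathbb M_{\mathbf X_n}[0,X_i]}\big(s(\mathbb M_{\mathbf X_n})\big)\Big)=g(\eta_i,X_i,\mathbb M_{\mathbf X_n}),
$$
which is (6). As before, the quantile lies in $\mathcal Y$ because it equals $Y_i$.

Assume (b), and let $\lambda(a,m)$ be the law of $g(\eta_1,a,m)$. Since the $\eta_i$ are i.i.d. and jointly independent of $\mathbf X_n$,
$$
x\mapsto\lambda(x_1,\mathbb M_x)\otimes\dots\otimes\lambda(x_n,\mathbb M_x)
$$
is a version of $P_{\mathbf Y_n|\mathbf X_n}$. (By (5), this remains true if each $\eta_i$ is only separately independent of $\mathbf X_n$.) Replacing $x$ by $\pi\cdot x$ leaves $\mathbb M_x$ unchanged and permutes the factors by $\pi$, which is (2). $\square$
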